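# Learning the Action Decoder On-Policy Recovers the Natural Policy Gradient: Global Optimality for Tabular PG-RA

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with many actions can be split in two. An internal policy picks a command and learns from reward. A decoder turns commands into actions and learns only to predict which action caused an observed transition. Chandak et al. (2019) proposed training the two together (PG-RA) and argued for convergence to stationary points. We prove global optimality in stochastic MDPs for a tabular version, in which the transition encoder is fixed, the decoder sees the state and samples its action, and the internal policy takes natural gradient steps. The encoder must satisfy a span condition, which holds whenever commands are next states. The mean dynamics then converge to optimal values once the decoder learns sufficiently faster than the internal policy. In the fast-decoder limit, they follow the natural policy gradient over the full action set. With two regularizers and sampling access to every state, the sampled algorithm is near-optimal on average. The number of returns it needs depends on the action set only through $\log|\mathcal A|$ and a coherence parameter, and it uses about $|\mathcal A|$ reward-free transitions per return. Examples show that a slow decoder can converge to a suboptimal action, and that in the fast-decoder limit any other gradient geometry can decrease the return.

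## 1 Introduction

When a reinforcement learning (RL) agent has very many actions, it is attractive to let reward decide only *what should happen* and to learn *how to make it happen* by supervised learning. PG-RA (Chandak et al., 2019) is built on this division. An internal policy issues a command, and a decoder maps the command to an action. The decoder is an inverse dynamics model, fitted to the agent's own transitions without reference to reward.

There are two reasons to doubt that such an agent can become optimal. First, in a stochastic environment a good outcome may be produced by a bad action. An accurate inverse model, asked for that outcome, will sometimes return the bad action, and no choice of commands may be able to exclude it. Second, the inverse model depends on the policy that collected its data. Retraining it changes the meaning of the commands, and the internal policy gradient ignores this change.

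We show that the second effect can exactly cancel the first. The internal policy sees only a blurred version of the action values. A decoder that is retrained quickly on-policy undoes the blur, and the overall policy moves along the natural policy gradient of the original problem. The two modules in effect exchange roles. The mismatch between commanded and realized outcomes acts as a linear critic, and the supervised decoder acts as the actor that follows this critic.

Our version of PG-RA differs from the one in the experiments of Chandak et al. It has finitely many commands, a fixed encoder, and tabular modules. Its decoder sees the state and samples an action, whereas theirs ignores the state and takes an argmax. We keep their inverse dynamics loss, their on-policy data, and their ordering of timescales.

After background and related work, we give the following results. The first three assume a span condition on the encoder.

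- **Global convergence.** Without regularization or added exploration, the mean dynamics converge to optimal values for every sufficiently small fixed ratio of learning rates. As the ratio tends to zero, they converge to the natural policy gradient flow (Theorem 1).
- **Explicit rates.** With two regularizers, a polynomially small ratio makes the mean dynamics near-optimal on average over time. The bound does not depend on the number of states, and the action set enters through $\log|\mathcal A|$ and a coherence parameter (Theorem 2).
- **Sample complexity.** Given sampling access to every state, the sampled algorithm has a polynomial guarantee. The cost that is linear in $|\mathcal A|$ can be paid in reward-free transitions (Theorem 3).
- **Limits.** A slow decoder can fail. In the fast-decoder limit, only the natural gradient never decreases the return, and ordinary policy gradients can reproduce any smooth, compactly supported vector field (Theorem 4).

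## 2 Background

We consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, kernel $P(s'|s,a)$, rewards $r(s,s')\in[0,1]$, and discount $\gamma\in[0,1)$. Set $H=1/(1-\gamma)$. Rewards that depend on the action can be put in this form by appending a Bernoulli draw of the reward to the next state, although transitions then reveal rewards.

For a policy $\pi$, let $v^\pi$, $Q^\pi$, and $A^\pi=Q^\pi-v^\pi$ be its value, action value, and advantage. Let $v^*$ and $Q^*$ be the optimal values, and fix an optimal action $a^*=a^*(s)$ in each state. We omit the state argument when it is clear, and products of vectors are entrywise. We write $U$ for the uniform law on $\mathcal A$, and use $\langle x,u\rangle=\sum xu$, $\langle u,u'\rangle_p=\sum p\,uu'$, and $\|u\|_p^2=\langle u,u\rangle_p$.

Let $P^{\pi}$ be the state transition matrix of $\pi$. The performance difference lemma (Kakade and Langford, 2002) states that
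$$v^{\pi'}-v^{\pi}=(I-\gamma P^{\pi'})^{-1}\langle\pi',A^{\pi}\rangle. \tag{1}$$
The inverse matrix is nonnegative and has row sums $H$. Along a smooth curve of policies $p$, it follows that $\dot v^p=(I-\gamma P^p)^{-1}\langle\dot p,A^p\rangle$.

The tabular natural policy gradient (NPG) flow is
$$\dot{\bar p}=\bar p\,A^{\bar p},\qquad \bar p_0=U. \tag{2}$$
Its values are nondecreasing, and $\int_0^TA^{\bar p}(s,a^*)\,dt=\log(|\mathcal A|\,\bar p_T(a^*|s))\le\log|\mathcal A|$. As in Agarwal et al. (2021), equation (1) then gives
$$\int_0^\infty\big(v^*(s)-v^{\bar p_t}(s)\big)\,dt\le H\log|\mathcal A|,\qquad v^{\bar p_t}\to v^*. \tag{3}$$

## 3 Related Work

**Action Representations:** Dulac-Arnold et al. (2015) act through given action embeddings. Chandak et al. (2019) learn the embeddings, and their convergence statement concerns stationary points of the internal policy. Edwards et al. (2020) and Liu et al. (2022) use next states as commands. The analysis of Liu et al. assumes deterministic dynamics. Their method also pulls the planner toward realized transitions, much as one of our regularizers does. We know of no earlier global optimality guarantee for this architecture in stochastic MDPs.

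**Control by Supervised Learning:** Conditioning on hindsight outcomes (Ghosh et al., 2021) can be suboptimal in stochastic environments (Paster et al., 2022; Štrupl et al., 2022). Štrupl et al. (2025) obtain near-optimality close to deterministic kernels. In our setting the command distribution is itself learned from reward, and the transitions may be arbitrarily noisy. Reward-weighted regression (Dayan and Hinton, 1997) also improves policies through supervised steps, but it puts the reward in the supervised loss.

**Natural Actor-Critic:** Compatible critics and their link to the natural gradient are due to Sutton et al. (2000) and Kakade (2001). Bhatnagar et al. (2009) give incremental algorithms, and Hu et al. (2022) analyze such a method without explicit exploration. We use the potential argument of Agarwal et al. (2021), and we borrow mixing toward the initial distribution from Herbster and Warmuth (1998). What we add is that PG-RA contains a compatible critic although it never constructs one, together with an inequality that controls this critic.

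**Coupled Learning Rules:** Classical two-timescale results (Borkar, 1997) assume a unique equilibrium for the fast variable, which our decoder generally lacks. Cho et al. (2026) prove global convergence for a hierarchy in which both levels take policy optimization steps. Shi et al. (2026) study self-confirming traps that arise when a representation adapts to the current policy.

## 4 Control Through a Learned Decoder

Let $\mathcal E$ be a set of $d$ commands. An encoder $g(e|s,s')$ assigns to each transition a distribution over $\mathcal E$. The agent draws a command from its internal policy $q(e|s)$ and an action from its decoder $f(a|s,e)$. Its overall policy is therefore
$$\pi(a|s)=\sum_e q(e|s)f(a|s,e).$$
We first state what the encoder must preserve. We then describe each learning rule separately and finally run them together.

### 4.1 Encoders That Preserve Action Values

The representation of an action is the law of its encoded outcome:
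$$\phi(e|s,a)=\sum_{s'}P(s'|s,a)\,g(e|s,s'),\qquad (\Phi w)(a)=\sum_e\phi(e|s,a)\,w(e).$$
At each state we discard commands that no action can produce.

**Assumption 1.** For every $s$ there is a linear map $\Pi_s:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal E}$ such that $(\Phi\Pi_sh)(a)=\sum_{s'}P(s'|s,a)h(s')$ for all $h$ and $a$.

Let $B\ge1$ satisfy $\|\Pi_sh\|_\infty\le B\|h\|_\infty$ for all $s$ and $h$, and set $L=2BH$. The agent knows neither $\phi$ nor $\Pi_s$.

**Lemma 1.** *Assumption 1 holds in each of the following cases.*

1. *Commands are next states: $g(e|s,s')=\mathbf 1\{e=s'\}$. Here $B=1$.*
2. *Under the uniform policy, the true inverse model factors as $\Pr(a|s,s')=\sum_ef_0(a|s,e)g(e|s,s')$ for some $f_0$.*
3. *Every matrix $P(\cdot|s,\cdot)$ has rank at most $d$, and $g$ lies outside a set of Lebesgue measure zero.*

*Moreover, replacing $g$ by $\frac12g+\frac1{2d}$ preserves Assumption 1 and at most triples $B$.*

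The proof is in Appendix A. Case 2 is the conditional independence assumption of Chandak et al. with finitely many commands. Case 3 shows that a random encoder can suffice.

### 4.2 Supervised Learning of $f$ For a Fixed Internal Policy

At each state the decoder keeps a probability table $M(a,e)$ of executed actions and encoded outcomes, with more weight on recent data. It minimizes the inverse dynamics loss $-\sum M(a,e)\log f(a|e)$, so $f(a|e)=M(a,e)/\sum_{a'}M(a',e)$.

Without sampling error, $M(a,e)=p(a)\phi(e|a)$, where $p$ is the action distribution in the data. Define
$$m(e)=\sum_ap(a)\phi(e|a),\qquad \rho=q/m,\qquad(\Psi u)(e)=\sum_af(a|e)u(a).$$
Bayes' rule gives
$$\pi=p\,\Phi\rho,\qquad\langle x,\Psi u\rangle_m=\langle\Phi x,u\rangle_p. \tag{4}$$

On-policy data move $p$ toward $\pi$. For fixed $q$, the map $p\mapsto\pi$ is the EM step that fits the mixture $m$ to $q$ (Csiszár and Tusnády, 1984). Every $p$ with $m=q$ is a rest point, and with more actions than commands there can be a continuum of them.

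### 4.3 Learning the Internal Policy For a Fixed $f$

The value of issuing command $e$ is $(\Psi Q^\pi)(e)$. The natural gradient flow of the internal policy is therefore $\dot q=q\,\Psi A^\pi$. If $\hat Q$ is an unbiased return observed after issuing $e\sim q$, then $\hat Q(\mathbf 1_e-q)$ is an unbiased estimate of this direction (see Börgers and Sarin, 1997). The estimate uses only the command issued and the return.

### 4.4 Learning Both Simultaneously

#### 4.4.1 Algorithm

The internal policy has step size $\alpha$, and the decoder has step size $\beta=\alpha/\varepsilon$. There are two optional regularizers. The weight $\kappa\ge0$ pulls commands toward realized outcomes, and the weight $\xi\ge0$ pulls both modules toward their initial values.

> **Algorithm 1: Tabular PG-RA**
>
> *Initialization.* In each state, try each action $\lceil1/\beta\rceil$ times. Set $M_0(a,\cdot)$ to $U(a)$ times the average of $g(\cdot|s,s')$ over these trials. Let $q_0$ be the $\mathcal E$-marginal of $M_0$.
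>
> *In each round, for all states $s$ in parallel:*
>
> 1. Repeat $N$ times: draw $e\sim q$ and $a\sim f(\cdot|e)$, and observe $s'$. Let $\widehat M$ be the average of the tables $\mathbf 1_a\otimes g(\cdot|s,s')$.
> 2. Draw one more command $e\sim q$, execute it, and continue with $\pi$. Set $\hat Q=r_0+\gamma Hr_\tau$, where $r_j$ is the reward at step $j$ and $\Pr(\tau=j)=(1-\gamma)\gamma^{j-1}$ for $j\ge1$.
> 3. With $\hat m$ the $\mathcal E$-marginal of $M$, set $q\leftarrow q+\alpha\big[\hat Q(\mathbf 1_e-q)+\kappa(\hat m-q)+\xi(q_0-q)\big]$.
> 4. Set $M\leftarrow M+\beta(\widehat M-M)+\alpha\xi(M_0-M)$.

The return $\hat Q$ is unbiased and lies in $[0,H]$. Replacing samples by their expectations, and letting one round last time $\alpha$, gives the *mean dynamics*
$$\dot p=\frac{\pi-p}{\varepsilon}+\xi(U-p),\qquad\dot q=q\,\Psi A^\pi+\kappa(m-q)+\xi(m_0-q), \tag{5}$$
with $p_0=U$ and $q_0=m_0$. Here $m_0$ is the value of $m$ at $p=U$. Coordinates decay at most exponentially, so the solution exists and has full support for all time.

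#### 4.4.2 Convergence

Let $w=(\rho-1)/\varepsilon$ be the rescaled mismatch between commanded and realized outcomes.

**Lemma 2.** *If $\kappa=\xi=0$, then*
$$\dot p=p\,\Phi w,\qquad\varepsilon\dot w=\rho\,\Psi(A^\pi-\Phi w).$$

*Proof.* The first equation follows from (4). It implies $\dot m=m\,\Psi\Phi w$, so $\dot\rho/\rho=\dot q/q-\dot m/m=\Psi(A^\pi-\Phi w)$. ∎

By (4), $\Psi(A^\pi-\Phi w)$ is the negative gradient of $\frac12\|A^\pi-\Phi w\|_p^2$ with respect to $w\in L^2(m)$. Thus $w$ regresses the advantage on the action representations, and $p$ takes NPG steps with the fitted advantage $\hat A=\Phi w$. In particular, $p_t\propto\exp(\Phi\int_0^tw)$ is always a softmax policy with $d$-dimensional action features.

The regression becomes singular as $p$ concentrates, so the fast variable has no uniform contraction rate. The next lemma needs none. Define
$$\delta=\Pi_s\big(r(s,\cdot)+\gamma v^p-v^p(s)\big),$$
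so that $\Phi\delta=A^p$, $\langle m,\delta\rangle=0$, and $\|\delta\|_\infty\le L/2$. If $\varepsilon L\le1$, then $q^\circ=m(1+\varepsilon\delta)$ is a probability vector. It is an internal policy that would make $\hat A=A^p$. Set
$$y=\varepsilon^{-2}\,\mathrm{KL}(q\|q^\circ),\qquad z=\hat A-A^p,\qquad G=v^*(s)-v^\pi(s),\qquad X=\max_s|\langle\hat A,A^p\rangle_p|.$$

**Lemma 3.** *Suppose Assumption 1 holds and $\varepsilon L\le1$. Then at every state $y_0\le L^2$, and along (5),*
$$\dot y\le-\frac{\|z\|_p^2}{\varepsilon}+HX\|z\|_p+Gy+(\kappa+\xi)(L^2-y)+2L(X+\xi H)\sqrt{2y}. \tag{6}$$
*In addition,*
$$\|v^\pi-v^p\|_\infty\le\varepsilon HX,\qquad X\le H^2+H\max_s\sqrt{2y}. \tag{7}$$

The proof is in Appendix B.

**Theorem 1.** *Suppose Assumption 1 holds, and consider (5) with $\kappa=\xi=0$.*

1. *For each fixed $T$, $\sup_{t\le T}\|\pi_t-\bar p_t\|=O(\sqrt\varepsilon)$ as $\varepsilon\to0$, where $\bar p$ is the NPG flow (2).*
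2. *There is an $\varepsilon_0>0$, depending on the MDP and the encoder, such that for every fixed $\varepsilon\le\varepsilon_0$ and every $s$,*
$$v^{\pi_t}(s)\to v^*(s),\qquad\int_0^\infty\big(v^*(s)-v^{\pi_t}(s)\big)\,dt\le H\log|\mathcal A|+2.$$

*Proof (outline).* By (6), the growth of $y$ is controlled by the suboptimality accumulated so far. While that is bounded, the total squared critic error is $O(\varepsilon)$. The policy therefore tracks NPG into a neighborhood of the optimal set. There its suboptimality is integrable, which keeps the first bound valid forever. Appendix C.1 gives the full proof.

#### 4.4.3 Rates and Sample Complexity

The threshold $\varepsilon_0$ is not explicit and may be very small. With the regularizers it becomes polynomial. Define the *coherence* $\Lambda$ as the least number such that
$$\|u\|_\infty\le\Lambda\,\langle U,|u|\rangle\quad\text{for all }s\text{ and all }u(a)=\sum_{s'}P(s'|s,a)h(s').$$
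It measures how well the effects of random actions reveal the effects of extreme ones. It depends only on the MDP, and $1\le\Lambda\le|\mathcal A|$. Section 5 gives a family with $\Lambda=O(\sqrt{\log|\mathcal A|})$.

**Theorem 2.** *Suppose Assumption 1 holds. Let $\xi\in(0,1]$, $\kappa=15HL$, and $\varepsilon\le\xi^3/(256\Lambda^2H^2L^3)$. Then for all $s$ and $T>0$, the solution of (5) satisfies*
$$\frac1T\int_0^T\big(v^*(s)-v^{\pi_t}(s)\big)\,dt\le\frac{H(1+\log|\mathcal A|)}{T}+4H\xi.$$

**Theorem 3.** *Suppose Assumption 1 holds and $g\ge1/(2d)$. Let $\eta\in(0,1]$ and $N\ge1$. There are parameters for Algorithm 1 and a number of rounds*
$$K\le\mathrm{poly}\Big(|\mathcal S|,\,d,\,H,\,B,\,\Lambda,\,\tfrac1\eta,\,\log(2|\mathcal A|),\,1+\tfrac{|\mathcal A|}N\Big),$$
*depending only on the listed quantities, such that the overall policies $\hat\pi_k$ of the algorithm satisfy, for every $s$,*
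$$\frac1K\sum_{k<K}\mathbf E\big[v^*(s)-v^{\hat\pi_k}(s)\big]\le\eta.$$

The proofs are in Appendices C.2 and C.3. By Lemma 1, the lower bound on $g$ can always be arranged. With $N=1$, the theorem covers single-transition updates. With $N=|\mathcal A|$, the algorithm uses $K|\mathcal S|$ returns and $O(K|\mathcal S||\mathcal A|)$ reward-free transitions, and $K$ depends on the action set only through $\Lambda$ and $\log|\mathcal A|$.

## 5 Analysis of Examples

### 5.1 Domains

**Actuators:** Let $\mathcal A=\{0,1\}^n$, with transition probabilities that are affine in the bits at each state. This is a finite-state analogue of the maze of Chandak et al. For independent random signs, $\mathbf E|\sum_i\pm c_i|\ge\|c\|_2/\sqrt2$ (Szarek, 1976). Hence $\Lambda\le\sqrt{2(n+1)}$.

**Gamble:** Let $\gamma=0$, and let commands be next states. One state has successors *safe*, *win*, and *lose*, with rewards $19/20$, $1$, and $0$. Action $a_1$ leads to *safe*, and $a_2$ leads to *win*. Action $a_3$ leads to *win* or *lose* with equal probability. Only $a_2$ is optimal.

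### 5.2 Results

**What the decoder saves.** In the actuator domain, Theorem 3 needs a number of returns polynomial in $n$, even if the bits of each action are hidden.

Exponentially many trials of some kind are unavoidable. Take $\gamma=0$, let the probability of a rewarded outcome equal the fraction of bits that are on, and permute the action labels at random. A learner with expected gap at most $1/8$ must, with probability at least $1/2$, select an action with at least $3n/4$ bits on. By Hoeffding's inequality, such actions form a fraction at most $e^{-n/8}$ of all actions. A union bound shows that at least $e^{n/8}/2-1$ trials are needed. PG-RA uses the reward in only polynomially many of its trials.

**Which ingredients are needed.** Suppose $\Phi$ is invertible and $q=m$ for some $p$ of full support. By (4), this $p$ is the decoder's only rest point of full support. Substituting it into the internal update gives the *reduced equation* of two-timescale analysis.

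**Theorem 4.** *Let $\gamma=0$ and $\kappa=\xi=0$, and let commands be next states.*

1. *(Slow decoder.) In the gamble, the solution of (5) has $\pi_t(a_1)\to1$ for every $\varepsilon\ge400$, and also when the decoder is frozen.*
2. *(Other geometries.) Consider an internal update $\dot q=\mathsf G(q)\Psi Q^\pi$, where $\mathsf G(q)$ is symmetric and $\mathsf G(q)\mathbf 1=0$. Suppose that at some $q$ of full support, $\mathsf G(q)$ is not a multiple of the natural gradient matrix $\operatorname{diag}(q)-qq^\top$. Then there is an MDP with $m_0=q$ in which the reduced equation strictly decreases the return at $q$.*
3. *(Restricted internal policies.) Start uniformly at random in one of $k+1$ copies of the gamble. For every smooth, compactly supported vector field $F$ on $\mathbb R^k$, there is a smooth internal policy $q_\theta$ whose ordinary policy gradient has reduced equation $\dot\theta=cF(\theta)$ for some constant $c>0$.*

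The proof is in Appendix D. Part 2 applies to the ordinary softmax gradient when $d\ge3$, and part 3 includes attracting limit cycles.

Chandak et al. show that the internal and overall policy gradients agree for a *fixed* decoder. Parts 2 and 3 show that this identity alone does not make the slow dynamics a gradient flow. Their convergence argument relies on that inference, although for a different parameterization of the decoder.

## 6 Conclusion

For tabular PG-RA under a span condition, we established three things. (a) Mechanism: a fast on-policy inverse model turns natural gradient steps over commands into natural gradient steps over actions. (b) Optimality: the mean dynamics reach a global optimum in stochastic MDPs, and a regularized sampled version has a polynomial guarantee. (c) Limits: the conclusion can fail with a slow decoder, and monotone improvement can fail with any other gradient geometry.

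Our results do not cover function approximation, state-independent decoders, encoders that change during learning, or learning from a single trajectory. Theorem 4 indicates that an extension to parametric internal policies will need further conditions.

# Appendix

## A Proof of Lemma 1

Fix $s$. Write $(Ph)(a)=\sum_{s'}P(s'|s,a)h(s')$ and $g_e=g(e|s,\cdot)$, so that $\Phi w=\sum_ew(e)Pg_e$. Assumption 1 holds exactly when the vectors $Pg_e$ span the range of $P$.

In case 1, take $\Pi_s$ to be the identity.

In case 2, let $\bar P$ be the next-state law under $U$. Bayes' rule gives
$$(Ph)(a)=|\mathcal A|\sum_ef_0(a|s,e)\,\langle g_e,h\rangle_{\bar P}.$$
So $Ph$ is unchanged when $h$ is replaced by its orthogonal projection onto $\operatorname{span}\{g_e\}$ in $L^2(\bar P)$.

In case 3, the range of $P$ has dimension at most $d$ and contains $\mathbf 1=\sum_ePg_e$. For some real vectors $g_1,\dots,g_{d-1}$, the vectors $\mathbf 1,Pg_1,\dots,Pg_{d-1}$ span it. They therefore span it outside the zero set of a nonzero polynomial in $g_1,\dots,g_{d-1}$.

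Finally, let $\Phi'$ correspond to $\frac12g+\frac1{2d}$, and let $\bar w$ be the average of the $d$ entries of $w$. Then $\Phi'(2w-\bar w\mathbf 1)=\Phi w$. ∎

## B Proof of Lemma 3

Put $\rho^\circ=1+\varepsilon\delta\in[\frac12,\frac32]$, $\ell=\log(q/q^\circ)=\log(\rho/\rho^\circ)$, and $D=\varepsilon^2y=\sum q\ell$. Since $q-q^\circ=\varepsilon m(w-\delta)$ and $z=\Phi(w-\delta)$, equation (4) gives
$$\sum_e(q-q^\circ)\,\Psi u=\varepsilon\langle z,u\rangle_p\quad\text{for every }u. \tag{8}$$
Pinsker's inequality gives $\|q-q^\circ\|_1\le\varepsilon\sqrt{2y}$.

We have $\pi=p(1+\varepsilon\hat A)$, so $\langle\pi,A^p\rangle=\varepsilon\langle\hat A,A^p\rangle_p$. With (1), this proves the first bound in (7). The second follows from $\langle\hat A,A^p\rangle_p=\|A^p\|_p^2+\langle z,A^p\rangle_p$, equation (8), and Pinsker's inequality.

Both $q$ and $q^\circ$ have constant total mass, and $\dot m=m\,\Psi\hat A+\xi(m_0-m)$. Therefore
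$$\dot D=\sum\dot q\,\ell-\sum(q-q^\circ)\Big[\Psi\hat A+\xi\Big(\frac{m_0}m-1\Big)+\frac{\varepsilon\dot\delta}{\rho^\circ}\Big].$$
We bound three groups of terms.

*Learning terms.* Let $\psi=\ell+e^{-\ell}-1\ge0$. Then $q\ell=q\psi+(q-q^\circ)$ and $\sum q\psi=D$. Also $A^\pi\le G$, so $\Psi A^\pi\le G$. By (8),
$$\sum q\ell\,\Psi A^\pi-\sum(q-q^\circ)\Psi\hat A\le GD+\varepsilon\langle z,A^\pi-\hat A\rangle_p=GD-\varepsilon\|z\|_p^2+\varepsilon\langle z,A^\pi-A^p\rangle_p.$$
The vector $z$ has mean zero under $p$. The last inner product thus equals $\langle z,Q^\pi-Q^p\rangle_p$, which is at most $\varepsilon HX\|z\|_p$ by (7).

*Regularizers.* Since $\sum m(\rho-\rho^\circ)=0$, the terms with an explicit factor $\kappa$ or $\xi$ sum to
$$-(\kappa+\xi)D+\sum(\kappa m+\xi m_0)(\ell-\rho+\rho^\circ).$$
Pointwise,
$$\ell-\rho+\rho^\circ=(\log\rho-\rho+1)+(\rho^\circ-1-\log\rho^\circ)\le(\rho^\circ-1)^2\le\varepsilon^2L^2. \tag{9}$$
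These terms are therefore at most $(\kappa+\xi)(\varepsilon^2L^2-D)$.

*Moving target.* By (1), $\|\dot v^p\|_\infty\le H(X+\xi H)$, so $\|\dot\delta\|_\infty\le L(X+\xi H)$. The term containing $\dot\delta$ is at most $\varepsilon\sqrt{2y}\cdot2\varepsilon L(X+\xi H)$.

Adding the three bounds and dividing by $\varepsilon^2$ gives (6). At time zero $q=m$, so $D=\sum m(\ell-\rho+\rho^\circ)\le\varepsilon^2L^2$ by (9). ∎

## C Convergence of PG-RA

### C.1 Proof of Theorem 1

Assume $\varepsilon L\le1$. Constants $C$ in this subsection depend only on the MDP and the encoder. Set
$$\Gamma=\|v^*-v^p\|_\infty\le H,\qquad Z^2=\sum_s\|z\|_p^2,\qquad Y=1+\sum_sy.$$

*Step 1: the total critic error.* The advantage $A^p$ has mean zero under $p$, is at most $\Gamma$, and has absolute value at most $H$. Hence $\|A^p\|_p^2\le2H\Gamma$ and $X\le2H\Gamma+\sqrt{2H\Gamma}\,Z$. It follows that $X$, $XZ$, and $G\le\Gamma+\varepsilon HX$ are all at most $C(\Gamma+Z^2)$. Summing (6) over states gives, for a constant $C_1$,
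$$\dot Y\le-Z^2/\varepsilon+C_1(\Gamma+Z^2)Y.$$

Fix $R>0$, put $K_R=(1+|\mathcal S|L^2)e^{C_1R}$, and suppose $\varepsilon\le1/(4C_1K_R)$. While $Y\le2K_R$, we have $\dot Y\le-Z^2/(2\varepsilon)+C_1\Gamma Y$. Gronwall's inequality and continuity then give
$$\int_0^t\Gamma\le R\quad\Longrightarrow\quad Y(t)+\frac1{2\varepsilon}\int_0^tZ^2\le K_R. \tag{10}$$

*Step 2: part 1.* Apply (10) with $R=HT$. We have $\dot p=pA^p+pz$ and $\|pz\|_1\le\|z\|_p$. The map $p\mapsto pA^p$ is Lipschitz on the set of policies, and $\int_0^TZ\le\sqrt{2\varepsilon TK_R}$. Gronwall's inequality gives $\sup_{t\le T}\|p_t-\bar p_t\|=O(\sqrt\varepsilon)$. At each state we also have $\|\pi-p\|_1\le\|q-m\|_1\le\varepsilon(\sqrt{2K_R}+L)$. This proves part 1.

*Step 3: near the optimal set.* If no action is suboptimal, part 2 is trivial. Otherwise, let $\Delta$ be the least positive value of $v^*(s)-Q^*(s,a)$. Let $\nu$ be the mass that $p$ gives to suboptimal actions, summed over states. By (1),
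$$\Delta\nu/|\mathcal S|\le\Gamma\le H^2\nu.$$
Every suboptimal action has $A^p\le\Gamma-\Delta$. So whenever $\nu\le\nu_0:=\Delta/(2H^2)$,
$$\dot\nu\le-\tfrac\Delta2\nu+\sqrt\nu\,Z\le-\tfrac\Delta4\nu+Z^2/\Delta. \tag{11}$$

By (3), we can choose $T$ so that $\bar p_T$ has suboptimal mass at most $\nu_0/8$. Put $R=HT+2$. By Step 2, all sufficiently small $\varepsilon$ satisfy $\nu(T)+2\varepsilon K_R/\Delta\le\nu_0/2$.

Now let $t\ge T$. As long as $\nu\le\nu_0$ on $[T,t]$ and $\int_0^t\Gamma\le R$, (10) and (11) give
$$\nu(t)+\frac\Delta4\int_T^t\nu\le\frac{\nu_0}2,\qquad\text{and hence}\qquad\int_T^t\Gamma\le1.$$
Both conditions therefore hold with a margin, and by continuity they hold for all $t\ge T$. The function $\nu$ is integrable, and its derivative is bounded above by the integrable function $Z^2/\Delta$. Hence $\nu\to0$.

*Step 4: from $p$ to $\pi$.* The decoder maps $q$ to $\pi$, and it maps $q^\circ$ to $p(1+\varepsilon A^p)\le2p$. Apply the data processing inequality to the event that the action is suboptimal. At each state,
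$$\pi(\text{suboptimal})\,\log\frac1{2\nu}\le\varepsilon^2K_R+\log2.$$
So this probability tends to zero, and $v^\pi\to v^*$.

Finally, (7) and (10) give $\int_0^\infty\|v^\pi-v^p\|_\infty\le C\varepsilon\int_0^\infty(\Gamma+Z^2)=O(\varepsilon)$. By (3) and Step 2, the integral of $v^*(s)-v^p(s)$ over $[0,T]$ is at most $H\log|\mathcal A|+O(\sqrt\varepsilon)$. Its integral over $[T,\infty)$ is at most $1$. Part 2 follows for small $\varepsilon$. ∎

### C.2 Proof of Theorem 2

Let $b=\xi/(2H)$ and $c=2\Lambda^2/(b\xi)$. At each state define
$$W=-\log p(a^*)+b\,\mathrm{KL}(U\|p)+c\,\varepsilon y\ \ge0.$$
The bound on $\varepsilon$ gives $61c\varepsilon HL^3\le\xi$. In particular, $W_0\le\log|\mathcal A|+1$.

**Lemma 4.** *Use the parameters of Theorem 2. At every point $(p,q)$ of full support with $\max_sy\le8L^2$, and at every state, derivatives along (5) satisfy:*

1. *$\dot y\le0$ if $y\ge4L^2$;*
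2. *$\dot W\le-A^p(a^*)+3\xi$.*

*At such points we also have $\|v^\pi-v^p\|_\infty\le\xi$.*

*Proof.* Recall that $L\ge2H\ge2$. By (7), $X+\xi H\le5HL$, and so $\|v^\pi-v^p\|_\infty\le5\varepsilon H^2L\le\xi$. In (6), use
$$HX\|z\|_p\le\frac{\|z\|_p^2}{2\varepsilon}+HL^3,\qquad Gy\le4HL^3,\qquad2L(X+\xi H)\sqrt{2y}\le40HL^3.$$
This gives
$$\dot y\le-\frac{\|z\|_p^2}{2\varepsilon}+(\kappa+\xi)(L^2-y)+45HL^3\le-\frac{\|z\|_p^2}{2\varepsilon}+61HL^3.$$
The first inequality proves claim 1, since $\kappa=15HL$.

Let $\chi=\sum_aU(a)^2/p(a)$. The vector $z$ lies in the range of $\Phi$, so the definition of $\Lambda$ applies to it. By Cauchy–Schwarz,
$$\|z\|_\infty\le\Lambda\langle U,|z|\rangle\le\Lambda\sqrt\chi\,\|z\|_p.$$
From $\dot p/p=A^p+z+\xi(U/p-1)$ we get
$$-\frac d{dt}\log p(a^*)\le-A^p(a^*)+\|z\|_\infty+\xi,\qquad\frac d{dt}\mathrm{KL}(U\|p)\le H+\xi+\|z\|_\infty-\xi\chi.$$
Since $b\le1$ and $b(H+\xi)\le\xi$,
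$$\dot W\le-A^p(a^*)+3\xi+\Big[2\Lambda\sqrt\chi\,\|z\|_p-b\xi\chi-\frac{\Lambda^2}{b\xi}\|z\|_p^2\Big].$$
The bracket is the negative of a square, which proves claim 2. ∎

Since $y_0\le L^2$, claim 1 keeps every $y$ at most $4L^2$ for all time. Integrating claim 2 gives, at every state,
$$\frac1T\int_0^TA^p(s,a^*)\,dt\le\frac{1+\log|\mathcal A|}T+3\xi.$$
Apply (1) with $\pi'$ the policy that plays $a^*$, and add $\|v^\pi-v^p\|_\infty\le\xi$. ∎

### C.3 Proof of Theorem 3

Set $\xi=\eta/(10H)$. Take $\kappa$ as in Theorem 2, and take $\varepsilon$ equal to the bound there. Let $T=\lceil(\log|\mathcal A|+3)/\xi\rceil$ and $K=T/\alpha$, where $1/\alpha$ is an integer chosen at the end.

In this subsection, $C$ denotes a polynomial in the quantities listed in the theorem. It may change from line to line and does not depend on $\alpha$. We take $\alpha\le1/C$, so that $\beta+\alpha\xi\le\frac12$ and $\alpha(H+\kappa+\xi)\le1$.

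Write $M_k(a,e)=p_k(a)\hat\phi_k(e|a)$, and let $x_k=(p_k,q_k)$ collect all states. Let $\mathcal F$ be the vector field in (5), and let $\pi(x_k)$ be the overall policy formed from $x_k$ with the true $\phi$. The actual policy $\hat\pi_k$ uses $\hat\phi_k$ instead. We write $\mathbf E_k$ for expectation given the past at the start of round $k$.

*Step 1: lower bounds.* Let $\mu=1/(2d)$ and $\zeta=\varepsilon\xi/(1+\varepsilon\xi)$. Each $\hat\phi_k(\cdot|a)$ is a convex combination of encoder outputs, so $\hat\phi_k$, $\hat m$, and $m$ are all at least $\mu$. By induction, using $\kappa\ge H$,
$$p_k\ge\zeta U,\qquad p_{k+1}\ge p_k/2,\qquad q_k\ge\mu/2,\qquad\hat\pi_k\le p_k/\mu.$$
In particular, $1/(Np_k(a))\le C$.

Let $\hat p$ be the vector of action frequencies in the batch. Then $\mathbf E_k(\hat p/p_k)^2\le\mu^{-2}+1/(N\mu p_k)\le C$ in every coordinate. Consequently,
$$\mathbf E_k\Big(\frac{p_{k+1}(a)-p_k(a)}{p_k(a)}\Big)^2\le C\alpha^2,\qquad\|x_{k+1}-x_k\|_1\le C\alpha. \tag{12}$$

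*Step 2: accuracy of the table.* Let $\iota_k(a)=\|\hat\phi_k(\cdot|a)-\phi(\cdot|a)\|_2$. Condition on the past and on the actions in the batch, which determine $p_{k+1}$. For each action,
$$p_{k+1}(\hat\phi_{k+1}-\phi)=(1-\beta-\alpha\xi)\,p_k(\hat\phi_k-\phi)+\alpha\xi U(\hat\phi_0-\phi)+\beta\,\mathsf n,$$
where $\mathsf n$ has conditional mean zero and conditional second moment at most $\hat p/N$. The first two coefficients sum to at most $p_{k+1}$. By convexity, the conditional mean of $p_{k+1}\iota_{k+1}^2$ is at most
$$(1-\beta-\alpha\xi)\,p_k\iota_k^2+\alpha\xi U\iota_0^2+\frac{\beta^2\hat p}{Np_{k+1}}.$$

The initialization gives $\mathbf E\iota_0^2(a)\le\beta$. Dividing the bound by $p_{k+1}$ and using Step 1 gives $\mathbf E\iota_{k+1}^2(a)\le\mathbf E\iota_k^2(a)+C\alpha^2$. Summing it over actions gives the same recursion for $\mathbf E\langle p_k,\iota_k^2\rangle$. Both quantities are therefore at most $C\alpha$ for $k\le K$. It follows that
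$$I_k=\sum_s\big[\iota_k(a^*)+\langle U+p_k,\iota_k\rangle+\langle U,\iota_0\rangle\big]\quad\text{satisfies}\quad\mathbf EI_k\le C\sqrt\alpha.$$

Since $\hat\pi_k/p_k=\sum_eq_k\hat\phi_k/\hat m$ and $m,\hat m\ge\mu$, we have
$$|\hat\pi_k(a)-\pi(x_k)(a)|\le Cp_k(a)\big(\iota_k(a)+I_k\big).$$
Similarly, the decoders formed from $\hat\phi_k$ and $\phi$ differ by at most $CI_k$ in $\ell_1$ for each command. The differences $\hat m-m$, $q_0-m_0$, and $v^{\hat\pi_k}-v^{\pi(x_k)}$ are also at most $CI_k$. Hence
$$\mathbf E_k[x_{k+1}-x_k]=\alpha\big(\mathcal F(x_k)+\mathsf b_k\big), \tag{13}$$
where the $p(a)$-coordinate of $\mathsf b_k$ is at most $Cp_k(a)(\iota_k(a)+I_k)$ in absolute value, and $\|\mathsf b_k\|_1\le CI_k$.

*Step 3: Taylor expansion.* Let $\Theta$ be one of the $2|\mathcal S|$ functions $y(s)$ and $W(s)$ of $x$, and put $\dot\Theta=\nabla\Theta\cdot\mathcal F$.

The function $y(s)$ depends on $p$ only through $m$ and $v^p$. We have $m\ge\mu$, $q\ge\mu/2$, and $1+\varepsilon\delta\ge\frac12$, so its first and second derivatives are at most $C$ with respect to the $\ell_1$ norm.

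Up to a constant, the rest of $W$ is a combination of the terms $-\log p(a)$ with weights $\mathbf 1_{a^*}+bU$. For these terms we use $|\log(1+t)-t|\le t^2$, which holds for $t\ge-\frac12$.

By (12) and (13), the difference $\Theta(x_{k+1})-\Theta(x_k)-\alpha\dot\Theta(x_k)$ is a sum of two terms. One is a martingale difference with second moment at most $C\alpha^2$. The other has expected absolute value at most $C\alpha^2+C\alpha\,\mathbf EI_k\le C\alpha^{3/2}$. Since $K\le C/\alpha$, Doob's inequality gives
$$\mathbf E\max_{k\le K}\Big|\Theta(x_k)-\Theta(x_0)-\alpha\sum_{j<k}\dot\Theta(x_j)\Big|\le C\sqrt\alpha.$$
Also $\mathbf E|\Theta(x_0)-\Theta(U,m_0)|\le C\sqrt\alpha$. By Markov's inequality, with probability at least $1-C\sqrt\alpha$, both errors are at most $1$ for every $\Theta$.

*Step 4: conclusion.* Work on this event. We claim that $\max_sy(x_k)\le8L^2$ for all $k\le K$. Initially, $y(x_0)\le L^2+1\le4L^2$.

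Suppose the claim holds before round $k$, and fix a state. Let $j\le k$ be the last index with $y(x_j)\le4L^2$. If $j<k$, then $y(x_{j+1})\le4L^2+1$ by (12). Lemma 4 gives $\dot y(x_i)\le0$ for $j<i<k$. Step 3 then gives $y(x_k)\le4L^2+3\le8L^2$, which proves the claim.

Lemma 4 thus applies in every round. At each state,
$$\frac1K\sum_{k<K}A^{p_k}(s,a^*)\le\frac{\log|\mathcal A|+3}T+3\xi\le4\xi.$$
By (1), the average gap of the policies $\pi(x_k)$ is at most $5H\xi=\eta/2$. The failure event and the replacement of $\pi(x_k)$ by $\hat\pi_k$ add at most $C\sqrt\alpha$ in expectation. Taking $1/\alpha$ to be a large enough polynomial completes the proof. ∎

## D Proof of Theorem 4

In the gamble, put $x=p(a_2)/(p(a_2)+p(a_3))$ and $\sigma=q(\textit{win})+q(\textit{lose})$. The command values are
$$\Psi Q(\textit{safe})=\frac{19}{20},\qquad\Psi Q(\textit{win})=\frac{1+3x}{2+2x},\qquad\Psi Q(\textit{lose})=\frac12. \tag{14}$$

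*Part 1.* Initially $x=\frac12$ and $\sigma=\frac23$. While $x\le\frac23$, the last two values in (14) are at most $\frac9{10}$. Then $\log\frac\sigma{1-\sigma}$ decreases at rate at least $\frac1{20}$, so $\sigma\le2e^{-t/20}$.

We also have $p(a_2)+p(a_3)\ge\frac23e^{-t/\varepsilon}$ and $\pi(a_2)+\pi(a_3)=\sigma$. Therefore
$$\dot x=\frac{\pi(a_2)-x\sigma}{\varepsilon\,(p(a_2)+p(a_3))}\le\frac3\varepsilon\,e^{-t(1/20-1/\varepsilon)}.$$
For $\varepsilon\ge400$, the right side integrates to at most $\frac3{19}<\frac16$. With a frozen decoder, $x$ is constant. In both cases $x<\frac23$ for all time, and $\pi(a_1)=1-\sigma\to1$.

*Part 2.* Let $V=\{v\in\mathbb R^d:\sum v=0\}$ and $\mathsf N=\mathsf G(q)\operatorname{diag}(q)^{-1}$. The matrix $\mathsf N$ maps $V$ into itself. Since $\mathsf G\mathbf 1=0$, we have $\mathsf G=\mathsf N(\operatorname{diag}(q)-qq^\top)$, and the last factor has range $V$. By hypothesis, $\mathsf N$ is therefore not a scalar on $V$.

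So for some $v\in V$, the vectors $v$ and $\mathsf Nv$ are linearly independent. Choose $r$ with $(r^\top\mathsf Nv)(v^\top r)<0$. After shifting and rescaling, we may assume $r\in[0,1]^d$. Let $\Sigma$ be $vv^\top$ plus a positive multiple of the orthogonal projection onto $V$, small enough that $r^\top\mathsf N\Sigma r<0$.

Take $d$ successor states with rewards $r$, and $d$ actions with outcome laws
$$\phi(\cdot|a)=q+\lambda\Sigma^{1/2}(\mathbf 1_a-U).$$
For small $\lambda>0$, these are linearly independent probability vectors. Under $U$ they have mean $q$ and covariance $\lambda^2\Sigma/d$. The decoder's rest point is thus $p=U$, where
$$\Psi Q=\langle q,r\rangle\mathbf 1+\frac{\lambda^2}d\operatorname{diag}(q)^{-1}\Sigma r.$$
Along the reduced equation the return is $\langle q,r\rangle$. Its derivative at $q$ is $\frac{\lambda^2}d\,r^\top\mathsf N\Sigma r<0$.

*Part 3.* In one copy of the gamble, write $q=(1-\sigma,\ \sigma\omega,\ \sigma(1-\omega))$, with $\sigma\in(0,1)$ and $\omega\in(\frac12,1)$. The decoder's rest point has $x=2\omega-1$, and the return is $J=\frac{19}{20}(1-\sigma)+\sigma\omega$. By (14), the internal policy gradient corresponds to the differential form
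$$\sum_e\Psi Q(e)\,\mathrm dq(e)=\mathrm dJ-\frac\sigma2\,\mathrm d\log\omega.$$

Let $\tilde\theta_i$ be a bounded smooth function equal to $\theta_i$ near the support of $F$. In copy $i\le k$, set
$$\omega_i=\tfrac34e^{\lambda\tilde\theta_i},\qquad\sigma_i=\tfrac12-\lambda F_i(\theta).$$
This copy contributes $\mathrm d(J_i-\lambda\tilde\theta_i/4)+\frac{\lambda^2}2F_i\,\mathrm d\theta_i$.

In the last copy, set
$$\omega=\tfrac34,\qquad\sigma=\tfrac12+5\sum_{i\le k}\big(J_i-\tfrac{17}{20}-\lambda\tilde\theta_i/4\big).$$
It contributes $-\mathrm d\sigma/5$, which cancels the exact differentials from the other copies. Each $J_i$ tends uniformly to $\frac{17}{20}$ as $\lambda\to0$, so all parameters lie in their ranges for small $\lambda>0$. Averaging over the copies gives
$$\dot\theta=\frac{\lambda^2}{2(k+1)}F(\theta).\qquad∎$$
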